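\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\saw}{\operatorname{saw}}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf Gaussian rigidity of $\ell_p$ restricted isometries and robust width at every exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: We ask what the restricted isometry property $RIP_{p,2}$ at one exponent $p$ says about the other exponents. If $p$ is not an even integer and the constant $\delta$ is small, we prove that an explicit rescaling of the rows makes every such matrix act on sparse vectors like a Gaussian matrix. Up to sign, its marginals are within $O(1/\log(1/\delta))$ of the normal law. It satisfies $RIP_{q,2}$ with constant $O(\delta^{(q+1)/(p+1)})$ for every $q<p$, and its signs form a weighted binary embedding with error $O(\delta^{1/(p+1)})$. It has the $\ell_q$ robust width property for every $1\le q\le\infty$, with robustness constant of order $\sqrt{\min\{q,\log(1/\delta)\}}$. All four rates are dimension free and optimal, except that the second improves to $\delta^{1-o(1)}$ for even $q$. We also determine all pairs $(p,q)$ for which $RIP_{p,2}$ implies $RIP_{q,2}$ up to row scaling.\\
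{\bf Keywords}: Compressive sensing; Restricted isometry property; Robust width property; Equimeasurability; Binary embedding.

\section{Introduction}
In compressive sensing one observes $y=\Phi x^{\natural}+e$, where $\Phi$ is a real $m\times N$ matrix and $x^{\natural}$ is close to the set $\Sigma_s$ of vectors with at most $s$ nonzero entries. When the noise is bounded in the $\ell_p$ norm $\|\cdot\|_p$, the usual estimate of $x^\natural$ is a solution of
\[
\min_x\ \|x\|_1\quad\text{subject to}\quad\|\Phi x-y\|_p\le\varepsilon .
\]
Zhou and Yu \cite{zy}, extending the work of Cahill and Mixon \cite{cm} on $p=2$, characterized the stability and robustness of this program by a robust width property (RWP) with exponent $p$. They gave two sources of matrices with this property. A matrix with the restricted isometry property $RIP_{p,2}$ of \cite{jhf} has the RWP at the same exponent $p$. A Gaussian matrix has it at every exponent (see also \cite{dlr}).

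These two results suggest a question. Is a matrix which satisfies $RIP_{p,2}$ at a single exponent forced to behave like a Gaussian matrix at all the others? We must allow the rows to be rescaled, because replacing a row $\varphi$ by $n$ copies of $n^{-1/p}\varphi$ preserves $\|\Phi x\|_p$ and changes every other norm. For $p=2$ the identity matrix shows that the answer is no. In this paper we show that the answer is yes exactly when $p$ is not an even integer, and we find the optimal rates. No randomness or symmetry of $\Phi$ is assumed. The rescaling can be read off from any $\lceil1/\delta\rceil$ columns.

The closest earlier results come from the isometric theory of $L_p$. The equimeasurability theorem of Plotkin \cite{pl} and Rudin \cite{ru}, combined with Schoenberg's theorem \cite{sc}, shows that for $p\notin2\mathbb N$ an exact isometric copy of infinite-dimensional $\ell_2$ in $L_p$ is Gaussian up to signs and a change of density. An approximate equimeasurability theorem without rates is given in \cite{flmt}. Stability estimates for the cosine transform, with exponents that deteriorate with the dimension, go back to \cite{bl}. Thus the special role of the even integers is classical. What we add is one explicit normalization that serves all supports at once, together with sharp rates that do not depend on $m$, $N$ or $s$. In compressive sensing, conclusions of our type have been proved for random matrices: see \cite{bm} for marginals, \cite{jlbb,pv} for binary embeddings, and \cite{jhf} for the gain of $\sqrt q$ in robustness, which is derived there from $RIP_{q,2}$ itself. It is also known that $RIP_{1,2}$ suffices for one-bit recovery \cite{fo}. Comparing recovery conditions up to row operations was proposed in \cite{ccw}.

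The paper proceeds as follows. Section 2 defines the normalization and proves that the marginals are nearly Gaussian. Section 3 treats $RIP_{q,2}$ and binary embeddings, and Section 4 treats the RWP and recovery. Section 5 proves optimality and settles the remaining exponents. Section 6 concludes.

\section{Gaussian rigidity}
Throughout, $1\le p<\infty$, $G$ is a standard normal variable independent of everything else, and $\gamma_q=(\E|G|^q)^{1/q}$. The positive constants $C,c,\delta_0$ may depend on $p$ and on the other exponents in use, but never on $m,N,s,r$ or $\delta$.

\begin{definition}
A matrix $\Phi$ satisfies the $(\mu,s,\delta)$-$RIP_{p,2}$, where $\mu>0$, if
\[
\mu(1-\delta)\|x\|_2\le\|\Phi x\|_p\le\mu(1+\delta)\|x\|_2\qquad\text{for all }x\in\Sigma_s .
\]
We call $s$ the order and $\delta$ the constant. For $s\ge N$ we have $\Sigma_s=\R^N$.
\end{definition}

\begin{definition}
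Let $\varphi_1,\dots,\varphi_m$ be the rows of $\Phi$, let $J$ be a set of $r$ columns, and put
\[
\sigma_i=\Big(\frac1r\sum_{j\in J}\Phi_{ij}^2\Big)^{1/2},\qquad w_i=\frac{\sigma_i^p}{\sum_l\sigma_l^p}.
\]
The normalized row of $\Phi$ is the random vector $X$ which equals $\varphi_i/\sigma_i$ with probability $w_i$. For $1\le q\le\infty$, $D_q$ is the diagonal matrix with entries $w_i^{1/q}/\sigma_i$, the entry being $0$ when $\sigma_i=0$.
\end{definition}

Thus $\|D_q\Phi x\|_q=\|\ip Xx\|_{L_q}$. Our standing hypothesis is
\begin{equation}
\Phi\text{ satisfies the }(\mu,s+r,\delta)\text{-}RIP_{p,2},\qquad 0<\delta\le\delta_0,\qquad |J|=r\ge1/\delta .\tag{H}
\end{equation}
We write
\[
\kappa=\delta^{1/(p+1)},\qquad \bar t=\min\{t,1\}.
\]
The first lemma is the only place where the RIP is used.

\begin{lemma}\label{smooth}
Assume (H). Let $x\in\Sigma_s$ be a unit vector and $Y=\ip Xx$. There is $\beta\ge0$ such that
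\[
\big|\beta+\E|Y+\sqrt\tau G|^p-\gamma_p^p(1+\tau)^{p/2}\big|\le C\delta(1+\tau)^{p/2}\qquad\text{for all }\tau\ge0 .
\]
In particular $\E|Y|^p\le\gamma_p^p+C\delta$.
\end{lemma}

\begin{pf}
Multiplying $\Phi$ by a positive number does not change $X$, so assume $\sum_i\sigma_i^p=1$. Let $z$ have independent $N(0,1/r)$ entries on $J$ and vanish elsewhere. Then $(\Phi z)_i$ has the law of $\sigma_iG$. With $\beta=\sum_{\sigma_i=0}|(\Phi x)_i|^p$, the RIP gives
\[
\beta+\E|Y+\sqrt\tau G|^p=\E\|\Phi(x+\sqrt\tau z)\|_p^p=(1+O(\delta))\,\mu^p(1+\tau)^{p/2}\,\E Q^{p/2},
\]
where $Q=\|x+\sqrt\tau z\|_2^2/(1+\tau)$. We have $\E Q=1$ and $|Q-1|\le|\ip xz|+|\|z\|_2^2-1|$, so $\E|Q-1|^k\le C_kr^{-k/2}$. Since
\[
|Q^{p/2}-1-\tfrac p2(Q-1)|\le C\big(|Q-1|^2+|Q-1|^{2p}\big),
\]
it follows that $\E Q^{p/2}=1+O(1/r)=1+O(\delta)$. Letting $\tau\to\infty$ shows that $\mu^p=(1+O(\delta))\gamma_p^p$, which completes the proof.
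\end{pf}

The next lemma converts this information into estimates for the test functions
\[
f_a(y)=\int_0^\infty\cos(uy)\,u^ae^{-u^2/2}\,du,\qquad a\ge0 .
\]
Note that $f_0(y)=\sqrt{\pi/2}\,e^{-y^2/2}$ and $f_0(y)-f_2(y)=y^2f_0(y)$. The proof uses Marchaud's formula for fractional derivatives. An absorption argument for small ball probabilities keeps it sharp down to the scale $\kappa$.

\begin{lemma}\label{key}
Assume (H) and $p\notin2\mathbb N$, and let $Y$ be as in Lemma \ref{smooth}. For $a\ge0$ and $0<\lambda<p$,
\begin{equation}\label{fa}
|\E f_a(Y/t)-\E f_a(G/t)|\le C\kappa\,(\kappa/\bar t\,)^{\lambda}\qquad(t\ge\kappa).
\end{equation}
Moreover $\PP(|Y|\le\kappa)\le C\kappa$, and
\begin{equation}\label{lap}
\big|\E e^{-Y^2/2t^2}-\E e^{-G^2/2t^2}\big|\le C\kappa\min\{1,(\kappa/\bar t\,)^{\lambda}\}\qquad(t>0).
\end{equation}
\end{lemma}

\begin{pf}
Write $\Delta_t[f]=\E f(Y/t)-\E f(G/t)$. Let $b=(a+p+1)/2$, fix an integer $k>b+1$, and set
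\[
K_h(y)=\int_0^\infty\cos(uy)\,e^{-u^2/2}(1-e^{-hu^2/2})^k\,u^{-1-p}\,du\qquad(h>0).
\]
The integral $\int_0^\infty(1-e^{-hu^2/2})^kh^{-1-b}dh$ is a positive multiple of $u^{2b}$. Hence
\begin{equation}\label{march}
f_a=c\int_0^\infty K_h\,h^{-1-b}\,dh .
\end{equation}
We bound $\Delta_t[K_h]$ in two ways.

Let $P$ be the Taylor polynomial of the cosine of degree $2\lfloor p/2\rfloor$. By scaling,
\[
\int_0^\infty(\cos(uy)-P(uy))\,u^{-1-p}du=A_p|y|^p .
\]
The integral converges absolutely because $p\notin2\mathbb N$, and $A_p\neq0$ because $\cos-P$ has constant sign. Replace $y$ by $y+\sqrt\tau G$ and take expectations. The term with $P$ becomes a polynomial in $\tau$ of degree less than $k$, which a $k$-th difference removes. Therefore
\[
K_h(y)=A_p\sum_{l=0}^k(-1)^l\binom kl\E|y+\sqrt{1+lh}\,G|^p .
\]
Apply Lemma \ref{smooth} with $\tau=t^2(1+lh)$ and divide by $t^p$. The number $\beta$ cancels, and we get
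\begin{equation}\label{big}
|\Delta_t[K_h]|\le C\delta\,\bar t^{\,-p}(1+h)^{p/2}.
\end{equation}

On the other hand, $2h^{-k}K_h$ is the Fourier transform of $|u|^{2k-1-p}e^{-u^2/2}\chi(hu^2)^k$, where $\chi(v)=\int_0^{1/2}e^{-v\xi}d\xi$. Since $2k-1-p>2$, this function and its second derivative are bounded in $L_1(\R)$ uniformly for $h\le1$. Hence $|K_h(y)|\le Ch^k/(1+y^2)$. With $M(t)=\E(1+Y^2/t^2)^{-1}$, this gives
\begin{equation}\label{small}
|\Delta_t[K_h]|\le Ch^k(M(t)+\bar t\,)\qquad(h\le1).
\end{equation}
Split (\ref{march}) at $h=\theta\in(0,1]$. Using (\ref{big}), (\ref{small}) and $b>p/2$, we obtain
\begin{equation}\label{split}
|\Delta_t[f_a]|\le C\theta^{k-b}(M(t)+\bar t\,)+C\theta^{-b}\,\bar t\,(\kappa/\bar t\,)^{p+1}.
\end{equation}

Now let $\Lambda=\sup_{t\ge\kappa}\PP(|Y|\le t)/t$, which is finite. A dyadic decomposition gives $M(t)\le5\Lambda t$ for $t\ge\kappa$. For $\kappa\le t\le1$, inequality (\ref{split}) with $a=0$ yields
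\[
\PP(|Y|\le t)\le C\,\E f_0(Y/t)\le Ct\,(\theta^{k-b}\Lambda+\theta^{-b}).
\]
Taking for $\theta$ a small constant, we get $\Lambda\le\Lambda/2+C$. Hence $\Lambda\le C$, and $M(t)\le C\bar t$ for all $t\ge\kappa$.

Return to a general $a$ and choose $\theta^k=(\kappa/\bar t\,)^{p+1}$ in (\ref{split}). This gives $|\Delta_t[f_a]|\le C\bar t(\kappa/\bar t\,)^{(p+1)(1-b/k)}$, which implies (\ref{fa}) when $k$ is large enough. The case $a=0$ is (\ref{lap}) for $t\ge\kappa$. For $t<\kappa$, both expectations in (\ref{lap}) are at most their values at $t=\kappa$, which are $O(\kappa)$.
\end{pf}

We can now state the rigidity theorem. Absolute values are needed because the RIP does not see the signs of the rows.

\begin{theorem}\label{gauss}
Assume (H) and $p\notin2\mathbb N$. Then for every unit vector $x\in\Sigma_s$,
\begin{equation}\label{kol}
\sup_{t\ge0}\big|\PP(|\ip Xx|\le t)-\PP(|G|\le t)\big|\le\frac{C}{\log(1/\delta)} .
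\end{equation}
\end{theorem}

\begin{pf}
We use the Erd\H os--Tur\'an inequality in the following form \cite{np}. If $\nu,\nu_0$ are probability measures on the circle and $\nu_0$ has density at most $1$, then for every arc $I$ and every $n\ge1$,
\[
|\nu(I)-\nu_0(I)|\le\frac Cn+C\sum_{k=1}^n\frac{|\hat\nu(k)-\hat\nu_0(k)|}k .
\]
The function $\vartheta(y)=\arccos e^{-y^2/2}$ increases strictly with $|y|$. Let $\nu$ and $\nu_0$ be the laws of $\pm\vartheta(\ip Xx)$ and $\pm\vartheta(G)$, with an independent fair sign. The density of $\vartheta(G)$ at $\vartheta(y)$ is $\sqrt{2/\pi}\sqrt{1-e^{-y^2}}/|y|\le1$. Also $\cos k\vartheta(y)=T_k(e^{-y^2/2})$, where the coefficients of the Chebyshev polynomial $T_k$ have absolute sum at most $3^k$. By (\ref{lap}), $|\hat\nu(k)-\hat\nu_0(k)|\le C3^k\kappa$. Take $n=\lfloor\frac12\log(1/\kappa)\rfloor$.
\end{pf}

\section{$RIP_{p,2}$ implies $RIP_{q,2}$ and binary embedding}
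The logarithmic rate in Theorem \ref{gauss} is optimal, as Section 5 shows. Moments and signs nevertheless converge at a polynomial rate.

\begin{theorem}\label{mom}
Assume (H) and $p\notin2\mathbb N$, and let $0<q<p$. Then for every unit vector $x\in\Sigma_s$,
\[
\big|\E|\ip Xx|^q-\gamma_q^q\big|\le C\delta^{(q+1)/(p+1)} .
\]
Hence, for $1\le q<p$, the matrix $D_q\Phi$ satisfies the $(\gamma_q,s,C\delta^{(q+1)/(p+1)})$-$RIP_{q,2}$. If $q$ is an even integer, the exponent of $\delta$ may be replaced by any number smaller than $1$.
\end{theorem}

\begin{pf}
Let $Y=\ip Xx$. Fix $\lambda\in(q,p)$ and put $T=\kappa^{-(\lambda-q)/p}\ge1$. Choose an integer $k$ with $(2k-p)(\lambda-q)/p\ge1+q$, so that $T^{p-2k}\le\kappa^{1+q}$. Let $\Psi(t)=\E(1-e^{-Y^2/2t^2})^k$, and let $\Psi_0$ be the same function for $G$. By scaling,
\begin{equation}\label{rep}
\E|Y|^\gamma=c_{\gamma,k}\int_0^\infty\Psi(t)\,t^{\gamma-1}dt\qquad(0<\gamma\le p),
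\end{equation}
and likewise for $G$. By the binomial theorem, $|\Psi-\Psi_0|$ obeys the bound in (\ref{lap}). Since $q<\lambda<p$ and $\kappa^{1+\lambda}T^p=\kappa^{1+q}$, integration gives
\begin{equation}\label{bulk}
\int_0^T|\Psi-\Psi_0|\,(t^{q-1}+t^{p-1})\,dt\le C\kappa^{1+q}+C\kappa^{1+\lambda}T^p\le C\kappa^{1+q}.
\end{equation}
Next, $\Psi_0(t)\le Ct^{-2k}$, so $\int_T^\infty\Psi_0\,t^{p-1}dt\le C\kappa^{1+q}$. Combine this with (\ref{bulk}), with (\ref{rep}) for $\gamma=p$, and with $\E|Y|^p\le\gamma_p^p+C\delta$. We obtain
\begin{equation}\label{tail}
\int_T^\infty(\Psi+\Psi_0)\,t^{p-1}dt\le C\kappa^{1+q}.
\end{equation}
The integrand is nonnegative and $T\ge1$, so (\ref{tail}) also holds with $t^{q-1}$ in place of $t^{p-1}$. The first claim now follows from (\ref{rep}) and (\ref{bulk}).

Let $R(y)=\min\{|y/T|^{2k},|y/T|^p\}$. Restrict the integral $\int_T^\infty(1-e^{-y^2/2t^2})^kt^{p-1}dt$ to the range from $\max\{T,|y|\}$ to twice that value. This shows that it is at least $cT^pR(y)$, so (\ref{tail}) gives
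\begin{equation}\label{tail2}
T^p\,(\E R(Y)+\E R(G))\le C\kappa^{1+q}.
\end{equation}
Now let $d<p$ be a positive even integer and put $v=1-e^{-y^2/2T^2}$. Then
\[
(y/T)^d=(-2\log(1-v))^{d/2}=P(v)+O(R(y)),
\]
where $P$ is the Taylor polynomial of degree $k-1$ at $v=0$. By (\ref{lap}) and (\ref{tail2}),
\[
|\E Y^d-\E G^d|\le CT^d\kappa^{1+\lambda}+C\kappa^{1+q}\le C\kappa^{1+q}.
\]
Here $q<p$ is arbitrary and unrelated to $d$, which proves the last claim.
\end{pf}

For later use, we note that (\ref{tail2}) with $q=1/4$ and $\lambda=1/2$ gives
\begin{equation}\label{ui}
\E|Y|\,\mathbf 1\{|Y|>\kappa^{-1/4}\}\le C\kappa .
\end{equation}
We also need a two-dimensional form of Lemma \ref{key}.

\begin{lemma}\label{two}
Assume (H) and $p\notin2\mathbb N$. Let $u,v$ be orthonormal vectors whose span lies in $\Sigma_s$, let $t_2\ge t\ge\kappa$, and put $Z=(\ip Xu/t,\ip Xv/t_2)$. Then
\[
\E e^{-\|Z\|_2^2/2}\le tt_2+C\kappa(\kappa/\bar t\,)^{1/2},\qquad\big|\E Z_1Z_2e^{-\|Z\|_2^2/2}\big|\le C\kappa(\kappa/\bar t\,)^{1/2}.
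\]
\end{lemma}

\begin{pf}
Put $Z_\theta=Z_1\cos\theta+Z_2\sin\theta$. Fourier inversion in polar coordinates gives
\[
e^{-\|Z\|_2^2/2}=\int_0^{2\pi}f_1(Z_\theta)\frac{d\theta}{2\pi},\qquad Z_1Z_2e^{-\|Z\|_2^2/2}=-\int_0^{2\pi}\cos\theta\sin\theta\,f_3(Z_\theta)\frac{d\theta}{2\pi}.
\]
Each $Z_\theta$ equals $\ip Xx/t'$ for a unit vector $x\in\Sigma_s$ and some $t'\ge t$. By (\ref{fa}), replacing $X$ by a standard Gaussian vector changes the two expectations by at most $C\kappa(\kappa/\bar t\,)^{1/2}$. After the replacement the first is at most $tt_2$ and the second is zero.
\end{pf}

The next theorem says that the $w$-weighted Hamming distance between the sign patterns of $\Phi x$ and $\Phi x'$ reproduces the angle between $x$ and $x'$.

\begin{theorem}\label{sign}
Assume (H) and $p\notin2\mathbb N$. For all unit vectors $x,x'$ whose span lies in $\Sigma_s$,
\begin{equation}\label{tess}
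\Big|\sum_{i=1}^mw_i\,\mathbf 1\{(\Phi x)_i(\Phi x')_i<0\}-\frac1\pi\arccos\ip x{x'}\Big|\le C\delta^{1/(p+1)} .
\end{equation}
\end{theorem}

\begin{pf}
By Lemma \ref{key}, $\ip Xx$ and $\ip X{x'}$ vanish with probability $O(\kappa)$. This settles the case $x'=\pm x$. Otherwise $x$ and $x'$ span a plane, in which we give them polar angles $0$ and $\omega\in(0,\pi)$. Let $\Theta$ be the polar angle of the projection of $X$ onto this plane. Functions of $\Theta$ are taken to be $0$ when the projection vanishes. Let $\saw\phi=\arctan\tan\phi$, with value $0$ at the jumps, and let $S(\theta)=\E\saw(\Theta-\theta)$. Outside an event of probability $O(\kappa)$,
\[
\saw(\Theta-\omega)-\saw\Theta=\pi\mathbf 1\{\ip Xx\ip X{x'}<0\}-\omega .
\]
So it suffices to prove that $\sup|S|\le C\kappa$.

Fix $\theta$, and let $U,V$ be the coordinates of $X$ in the directions $\theta$ and $\theta+\pi/2$. For $\kappa\le\tau\le1$ put $Z^t=(U/t,\tau V/t)$ and $t_0=\kappa(\tau/\kappa)^{2/5}\in[\kappa,1]$. Direct integration gives
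\[
\frac{\tau UV}{U^2+\tau^2V^2}\Big(1-e^{-\|Z^{t_0}\|_2^2/2}\Big)=\int_{t_0}^\infty Z^t_1Z^t_2\,e^{-\|Z^t\|_2^2/2}\,\frac{dt}t .
\]
Take expectations. For $t\le\kappa^{-2}$ we use Lemma \ref{two}. For larger $t$ we use $|Z_1^tZ_2^t|e^{-\|Z^t\|_2^2/2}\le|U|/t$ and $\E|U|\le C$. This yields
\begin{equation}\label{poi}
\Big|\E\frac{\tau UV}{U^2+\tau^2V^2}\Big|\le\frac{t_0^2}\tau+C\kappa\Big(\frac\kappa{t_0}\Big)^{1/2}+C\kappa^{3/2}\log\frac1\kappa\le C\kappa\Big(\frac\kappa\tau\Big)^{1/5}.
\end{equation}
Let $\varrho=(1-\kappa)/(1+\kappa)$, and let $\xi$ be a centered Cauchy variable of scale $\frac12\log(1/\varrho)\le2\kappa$. Then
\[
\int_\kappa^1\frac{\cos\phi\sin\phi\,d\tau}{\cos^2\phi+\tau^2\sin^2\phi}=\arg(1+\varrho e^{2i\phi})=\sum_{k\ge1}\frac{(-1)^{k+1}}k\varrho^k\sin2k\phi=\E\saw(\phi-\xi).
\]
Integrating (\ref{poi}) against $d\tau/\tau$ therefore gives $|\E S(\theta+\xi)|\le C\kappa$ for every $\theta$.

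We remove $\xi$ by Esseen's smoothing argument. The function $S(\theta)+\theta$ is nondecreasing, and $\PP(|\xi|\le6\kappa)\ge3/4$. So if $S(\theta)\ge0$, then
\[
C\kappa\ge\E S(\theta+6\kappa+\xi)\ge\tfrac34|S(\theta)|-12\kappa-\tfrac14\sup|S| .
\]
If $S(\theta)<0$, the same bounds hold for $-\E S(\theta-6\kappa+\xi)$. Taking the supremum over $\theta$ gives $\sup|S|\le C\kappa$.
\end{pf}

\section{$RIP_{p,2}$ implies RWP at every exponent}
Example 2 below shows that $RIP_{q,2}$ does not follow when $q>p$. The RWP is a one-sided condition, and it does follow.

\begin{definition}[\cite{zy}]
A matrix $A$ satisfies the $(q,\rho,\alpha)$-RWP over $B_{\ell_1}$ if $\|Ax\|_q\ge\alpha\|x\|_2$ whenever $\|x\|_2>\rho\|x\|_1$.
\end{definition}

\begin{theorem}\label{rwp}
Assume (H), $p\notin2\mathbb N$ and $s\ge2$. For every $1\le q\le\infty$, the matrix $D_q\Phi$ satisfies the $(q,\rho,\alpha)$-RWP over $B_{\ell_1}$ with
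\[
\rho=\frac1{4\sqrt s},\qquad\alpha=c\sqrt{\min\{q,\log(1/\delta)\}} .
\]
Here $c$ and $\delta_0$ depend only on $p$.
\end{theorem}

Since $\gamma_q$ is of order $\sqrt q$, this is the Gaussian value of $\alpha$, up to a constant, for all $q\le\log(1/\delta)$.\medskip

\begin{pf}
We construct a dual certificate. Let $n=\lfloor\min\{q,\frac1{28}\log(1/\kappa)\}\rfloor\ge1$ and
\[
f(y)=y\,e^{-y^2/2n}(1-e^{-y^2/2n})^{n-1},\qquad\eta=\E\,Gf(G).
\]
We have $yf(y)\ge0$ and $|f|\le\sqrt n$. Restricting the expectation to $\sqrt n\le|G|\le2\sqrt n$ shows that $\eta\ge ne^{-3n-2}\ge ne^{-5n}$.

Let $u,v$ be as in Lemma \ref{two}, let $U=\ip Xu$ and $V=\ip Xv$, and let $t\ge1$. By (\ref{ui}), $\E|V|(1-e^{-\kappa^2V^2/2})\le C\kappa$. Together with Lemma \ref{two} for $t_2=1/\kappa$, this gives
\[
\big|\E\,V\,(U/t)\,e^{-U^2/2t^2}\big|\le C\sqrt\kappa .
\]
By (\ref{fa}) for $a=0$ and $a=2$, the quantity $\E(U/t)^2e^{-U^2/2t^2}$ is within $C\kappa$ of its Gaussian value. Now $f$ is a combination of the functions $ye^{-y^2/2t^2}$ with $1\le t\le\sqrt n$, and its coefficients have absolute sum $2^{n-1}$. Consequently
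\begin{equation}\label{cert}
\max\{|\E\,Vf(U)|,\ |\E\,Uf(U)-\eta|\}\le C4^n\sqrt\kappa\le\eta/128 .
\end{equation}
The last step uses $4^ne^{5n}\le\kappa^{-1/4}$ and $\delta\le\delta_0$.

Put $B=e^{-3}\sqrt n$. For $|y|\le B$ we have $|f(y)|\le B(B^2/2n)^{n-1}\le\eta/B$. For $|y|>B$ we have $|f(y)|\le yf(y)/B$. So $\E|f(U)|\le3\eta/B$ by (\ref{cert}). Also $|f|\le\sqrt n\le e^{5n}\cdot3\eta/B$. Interpolating between these bounds, with $q'$ the exponent conjugate to $q$, we get
\begin{equation}\label{dual}
\|f(U)\|_{L_{q'}}\le e^{5n/q}\cdot3\eta/B\le3e^5\eta/B .
\end{equation}

Finally, let $\|x\|_2=1$ and $\|x\|_1<4\sqrt s$. Split $x=x_0+x_1+\cdots$ into disjointly supported blocks of $\lfloor s/2\rfloor\ge s/3$ entries, in decreasing order of magnitude. The standard estimate gives $\sum_{j\ge1}\|x_j\|_2\le\|x\|_1/\sqrt{s/3}\le7$. Hence $1=\sum_j\|x_j\|_2^2\le8\|x_0\|_2$. Apply (\ref{cert}) with $u=x_0/\|x_0\|_2$ and with $v=x_j/\|x_j\|_2$ for each nonzero $x_j$, $j\ge1$. This gives
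\[
\E\,\ip Xxf(U)\ge\eta/8-8\eta/128=\eta/16 .
\]
By H\"older's inequality and (\ref{dual}), $\|D_q\Phi x\|_q=\|\ip Xx\|_{L_q}\ge B/(48e^5)=c\sqrt n$.
\end{pf}

\begin{cor}
Under the assumptions of Theorem \ref{rwp}, let $1\le q\le\infty$, $x^\natural\in\R^N$, and $y=\Phi x^\natural+e$ with $\|D_qe\|_q\le\varepsilon$. Every minimizer $x^\star$ of $\|x\|_1$ subject to $\|D_q(\Phi x-y)\|_q\le\varepsilon$ satisfies
\[
\|x^\star-x^\natural\|_2\le\frac1{\sqrt s}\inf_{a\in\Sigma_s}\|x^\natural-a\|_1+\frac{C\varepsilon}{\sqrt{\min\{q,\log(1/\delta)\}}},
\]
where $C$ depends only on $p$.
\end{cor}

\begin{pf}
For $s$-sparse signals, Theorem 1 of \cite{zy} states that the $(q,\rho,\alpha)$-RWP with $\rho\le1/(4\sqrt s)$ gives the error bound $4\rho\|x^\natural-a\|_1+2\varepsilon/\alpha$ for all $a\in\Sigma_s$. Apply it to $D_q\Phi$.
\end{pf}

\section{Optimality and the exceptional exponents}
The extremal matrices are obtained by altering the law of a single column. For $a^2+b^2=1$, put $F_{a,b}(y)=\E|ay+bG|^p$. If $Y$ has the half-normal law, that is, the law of $|G|$, then $\E F_{a,b}(Y)=\gamma_p^p$.

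\begin{lemma}\label{cons}
Let $0<\delta\le\delta_0$, and let $Y\ge0$ satisfy $|\E F_{a,b}(Y)-\gamma_p^p|\le\gamma_p^p\delta/2$ whenever $a^2+b^2=1$. Let $Z$ be independent of $Y$ and uniform on the sphere of radius $\sqrt r$ in $\R^r$. Let the rows $(y_i,z_i)$ of $\Phi$ be $m$ independent copies of $(Y,Z)$. If $r$ is large enough, then with probability tending to $1$ as $m\to\infty$, the matrix $\Phi$ satisfies (H) with $s=N=r+1$ and $J=\{2,\dots,N\}$. All $\sigma_i$ are equal to $1$.
\end{lemma}

\begin{pf}
For a unit vector $x$, the variable $\ip{(Y,Z)}x$ has the law of $aY+bZ_1$ with $a^2+b^2=1$. Write $Z=\sqrt r\,g/\|g\|_2$ with $g$ standard Gaussian. Then $\|Z_1-g_1\|_{L_p}\to0$ as $r\to\infty$. So for large $r\ge1/\delta$, all these variables have $L_p$ norm within $3\gamma_p\delta/4$ of $\gamma_p$. The uniform law of large numbers on the unit sphere of $\R^N$ finishes the proof.
\end{pf}

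We shall use Gauss quadrature. It replaces a measure with positive density on an interval by a positive measure on $n$ interior points which has the same moments up to order $2n-1$.

\begin{theorem}\label{opt}
Let $p\notin2\mathbb N$ and let $\delta$ be sufficiently small. Each of the following holds for some matrix $\Phi$ which satisfies (H) with $s=N$.\\
(a) The left side of (\ref{kol}) is at least $c/\log(1/\delta)$ for $x=e_1$, even if $w$ is replaced by any other probability vector.\\
(b) For every probability vector $w$, the left side of (\ref{tess}) is at least $c\delta^{1/(p+1)}$ for some $x,x'$. Moreover, let $1\le q<p$ and $q\notin2\mathbb N$. If $D$ is any diagonal matrix such that $D\Phi$ satisfies the $(\mu',N,\delta')$-$RIP_{q,2}$, then $\delta'\ge c\delta^{(q+1)/(p+1)}$.\\
(c) $\|D_q\Phi e_1\|_q\le C\sqrt{\min\{q,\log(1/\delta)\}}$ for all $1\le q\le\infty$, where $C$ depends only on $p$.
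\end{theorem}

\begin{pf}
In each case we apply Lemma \ref{cons} to a modification $Y$ of $|G|$.

(a) Replace the half-normal law on $[1,2]$ by its $n$-point quadrature. For $y>0$,
\[
F_{a,b}(y)=\frac{y^{p+1}}{\sqrt{2\pi}}\int_\R|a+bu|^pe^{-y^2u^2/2}du .
\]
On the disc $|y-3/2|\le1$ we have $\operatorname{Re}(y^2)\ge c$. So $F_{a,b}$ is analytic there and bounded uniformly in $a,b$. On $[1,2]$ it is therefore within $C4^{-n}$ of a polynomial of degree $2n-1$. Hence Lemma \ref{cons} applies with $n=\lceil C\log(1/\delta)\rceil$. The $y_i$ avoid an open subinterval of $[1,2]$ of length $1/(n+1)$, and $|G|$ falls in this interval with probability at least $c/n$.

(b) Replace the half-normal law on $[0,h]$ by its $\lceil p\rceil$-point quadrature. The derivative of $|y|^p$ of order $\lceil p\rceil-1$ is H\"older continuous on $\R$ with exponent $p-\lceil p\rceil+1$. So on $[0,h]$ the function $F_{a,b}$ is within $Ch^p$ of a polynomial of degree $\lceil p\rceil-1$. The replaced mass is at most $h$, so the total error is at most $Ch^{p+1}$. Hence Lemma \ref{cons} applies with $h=c\kappa$. As $h\to0$, the nodes divided by $h$ converge to the Gauss--Legendre nodes of $[0,1]$. Thus all $y_i\ge t$, where $t=c'\kappa$.

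Let $\Delta$ be the supremum of the left side of (\ref{tess}) for a given $w$. Take $x=e_1$ and $x'$ proportional to $e_1+\tau z$, where $\tau>0$ and $z$ is as in Lemma \ref{smooth}. Averaging over $z$ gives $|H(\tau)-H_0(\tau)|\le\Delta$, where
\[
H(\tau)=\sum_iw_i\,\PP(G>y_i/\tau),\qquad H_0(\tau)=\frac1\pi\E\arctan(\tau\|z\|_2).
\]
For $u\ge1$ we have $\PP(G>2u)\le e^{-3/2}\PP(G>u)$, so $H(t/2)\le H(t)/4$. By concavity, $H_0(t/2)\ge H_0(t)/2$. It follows that $\Delta\ge H_0(t)/5\ge c\kappa$.

Now suppose that $D\Phi$ satisfies $RIP_{q,2}$ as stated, and let $\delta''=\max\{\delta,\delta'\}\ge1/r$. Multiplying a row by a nonzero number does not change its indicator in (\ref{tess}), and zero rows receive weight zero. So either $\delta''>\delta_0(q)$, or Theorem \ref{sign} with exponent $q$ gives $c\kappa\le C(\delta'')^{1/(q+1)}$. In both cases $\delta''\ge c\kappa^{q+1}$. This exceeds $\delta$ when $\delta$ is small, so $\delta''=\delta'$.

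(c) Take $Y=\min\{|G|,C\sqrt{\log(1/\delta)}\}$ with $C$ large. By the law of large numbers we may also require $\frac1m\sum_ie^{y_i^2/4}\le2$. Then $\|D_q\Phi e_1\|_q$ is at most $\max_iy_i$ and also at most $C\sqrt q$.
\end{pf}

\noindent
{\bf Remark 1} For even $q$, the exponent of $\delta$ in Theorem \ref{mom} cannot exceed $1$. Use rows $(z_i,(1+\delta/2)z_i')$, where $z_i,z_i'$ are independent copies of $Z$. As in Lemma \ref{cons}, (H) holds with $s=N$. Test any $D\Phi$ on a Gaussian vector supported on either half of the columns. This gives $(1+\delta')/(1-\delta')\ge1+\delta/2$, so $\delta'\ge\delta/5$.\\

\noindent
{\bf Example 1} (even $p$) Let $p\in2\mathbb N$, and let $\xi$ be distributed by the $p$-point quadrature of the normal law. It is symmetric and takes values in a finite set $\Xi$ with $0\notin\Xi$. Lemma \ref{cons} applies to $Y=|\xi|$ for every $\delta$. By the arguments in Theorem \ref{opt}, the conclusions of Theorems \ref{gauss}, \ref{sign} and \ref{rwp} all fail as $\delta\to0$.

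Next let $\Phi$ have the rows $\big(\prod_j\PP(\xi=a_j)\big)^{1/p}a$, for $a\in\Xi^N$. Then $\|\Phi x\|_p=\gamma_p\|x\|_2$ for all $x$. Let $q\notin2\mathbb N$ and let $D$ be diagonal. On the unit circle of the first two coordinates, $\|D\Phi x\|_q^q$ lies in the span of the functions $|\ip ax|^q$, $a\in\Xi^2$. This finite-dimensional space does not depend on $N$. It contains no nonzero constant, because nonparallel vectors $a$ produce singularities at different points. Hence the $RIP_{q,2}$ constant of $D\Phi$ of order $2$ is at least some $c(p,q)>0$.\\

\noindent
{\bf Example 2} ($q>p$) Let $p<q<\infty$ and $N=2n$. Let $g$ be a standard Gaussian vector in $\R^N$, and let $I$ be independent of $g$ and uniform on $\{1,\dots,n\}$. Take as rows many independent copies of $g+4\|g\|_qe_I$. For a unit vector $x\in\Sigma_s$,
\[
\big\|\,\|g\|_q\,x_I\big\|_{L_p}\le\gamma_qN^{1/q}n^{-1/p}\sqrt s,
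\]
which tends to $0$ as $N\to\infty$. So $\Phi$ can be made to satisfy $RIP_{p,2}$ with any prescribed order and constant. In every row, the first half has at least three times the $\ell_q$ norm of the second half. Therefore $\sum_{j\le n}\|D\Phi e_j\|_q^q\ge3^q\sum_{j>n}\|D\Phi e_j\|_q^q$ for every diagonal $D$. The $RIP_{q,2}$ constant of $D\Phi$ is thus at least $1/2$, even at order $1$.\\

Say that $RIP_{p,2}$ \emph{implies} $RIP_{q,2}$ \emph{up to row scaling} if for all $s'$ and $\delta'>0$ there are $s$ and $\delta>0$ with the following property. Whenever $N\ge s$ and $\Phi$ satisfies $RIP_{p,2}$ with order $s$ and constant $\delta$, there is a diagonal $D$ such that $D\Phi$ satisfies $RIP_{q,2}$ with order $s'$ and constant $\delta'$.

\begin{cor}
Let $p,q\in[1,\infty)$ be distinct. Then $RIP_{p,2}$ implies $RIP_{q,2}$ up to row scaling if and only if $q<p$ and, in addition, $p\notin2\mathbb N$ or $q\in2\mathbb N$.
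\end{cor}

\begin{pf}
Examples 1 and 2 prove necessity. Theorem \ref{mom} proves sufficiency for $p\notin2\mathbb N$. Suppose that $q<p$ are both even. The expression inside the absolute value in Lemma \ref{smooth} is then a polynomial in $\tau$ of degree at most $p/2$. It is $O(\delta)$ on $[0,1]$, so its coefficients are $O(\delta)$. The coefficient of $\tau^{(p-q)/2}$ is $\binom pq\E G^{p-q}\,(\E Y^q-\E G^q)$. Hence $D_q\Phi$ satisfies the $(\gamma_q,s,C\delta)$-$RIP_{q,2}$.
\end{pf}

\section{Conclusion}
We showed that, unless $p$ is an even integer, $RIP_{p,2}$ with a small constant forces the normalized rows of a matrix to be nearly Gaussian in all sparse directions. This one deterministic condition therefore yields $RIP_{q,2}$ at all smaller exponents, a weighted binary embedding, and the RWP at every exponent. The implication from $RIP_{p,2}$ to the RWP in \cite{zy} is thus one part of a stronger statement, and the classical case $p=2$ is exceptional. The rates are optimal up to constants, apart from a factor $\delta^{o(1)}$ in Theorem \ref{mom} when $q$ is even.

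\end{document}
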